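# Approximate Dynamic Programming with Shallow Piecewise Quadratic Networks: Sharp Worst-Case Error Floors at Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Shi, van den Boom and De Schutter approximate the value function of constrained linear quadratic regulation (CLQR) by the Riccati quadratic plus a nonnegative sum of squared ReLUs, and use it in a one-step controller. We ask what this architecture achieves when its width is unlimited. Consider a polytope of initial states in a fixed dimension $n\ge2$. Either a finite network is exact, or the error has a positive floor. Over all problems with polyhedral constraints whose value function has at most $L$ times the curvature of the Riccati quadratic, the worst-case approximation factor has exact order $L^{n/(n+4)}$. The controller is limited too. For every $\rho$, there is a problem with two states and four inputs on which every network, from some initial state, costs more than $\rho$ times the optimum. Nevertheless, stabilizing weights always exist if the controller keeps the next state in the maximal stabilizable set. One additional optimization variable removes the approximation floor.

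## 1 Introduction

### 1.1 Background

Model predictive control solves CLQR exactly when its horizon is long enough [2], and the value function is then convex and piecewise quadratic (PWQ) [3]. Long horizons are expensive online. Approximate dynamic programming instead uses a single step followed by a learned convex cost-to-go [1,4].

He et al. [1] propose a particularly simple cost-to-go. One hidden layer of squared ReLUs with nonnegative output weights is added to the Riccati quadratic. The online problem then reduces to small quadratic programs, and stability is certified when the relative error is small. Appealing to universal approximation, they suggest adding hidden units to meet this condition.

Universal approximation, however, uses output weights of both signs. Deep input convex networks [5] and log-sum-exp networks [6] approximate all convex functions, but sums of convex ridge functions do not. For support functions this is the classical fact that not every convex body is a zonoid [7]. Pinelis [8] gives a planar counterexample, and Guéant [9] studies the dual problem of convex order. Gagneux et al. [10] characterize convex shallow ReLU networks. These results do not determine how large the error can be for CLQR value functions. Nor do they show that the controller suffers, since an inaccurate cost-to-go may still produce good inputs.

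### 1.2 Novelties and contributions

We optimize over all widths and weights, so our negative results apply to every training method. There are four contributions.

(1) The error can be made arbitrarily small only if a finite network is already exact (Theorem 2). The first example of [1] has a positive floor (Section 5).

(2) In fixed dimension $n\ge2$, the worst-case approximation factor has order $L^{n/(n+4)}$. It has order $L^{(n-1)/(n+3)}$ if the initial states lie within a fixed multiple, at least 3, of a constraint-admissible LQR ellipsoid (Theorems 3 and 4). The lower bounds use $2n$ inputs and no state constraints. Compared with the qualitative obstruction in [8], they exclude approximation within any constant factor.

(3) The closed-loop suboptimality of the best network is unbounded over problems with two states and four inputs (Theorem 6).

(4) With the next state constrained to the maximal stabilizable set, some network stabilizes any given polytope in that set (Theorem 5). One slack variable restores universal approximation (Proposition 1).

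## 2 Preliminaries

**Notations:** $|\cdot|$ is the Euclidean norm, $\mathbb B_s$ is the closed ball of radius $s$ about the origin, $a_+=\max\{a,0\}$, and $d_{\mathcal K}$ is the distance to a set $\mathcal K$. The positive constants $c,C$ depend only on $n$ and may change between occurrences.

### 2.1 Infinite-horizon optimal control and the PWQ network

Let $\ell(x,u)=x^\top Qx+u^\top Ru$ and

$$J^*(x)=\min\Big\{\sum_{k\ge0}\ell(x_k,u_k):\ x_0=x,\ x_{k+1}=Ax_k+Bu_k,\ x_k\in\mathcal X,\ u_k\in\mathcal U\Big\}.$$

The maximal stabilizable set is $\bar X=\{J^*<\infty\}$.

**Assumption A1:** The state dimension is $n\ge2$, $(A,B)$ is stabilizable, and $Q,R\succ0$. The polyhedra $\mathcal X,\mathcal U$ and the polytope of initial states $X_0\subseteq\bar X$ are neighborhoods of the origin.

This assumption holds throughout. Let $P^*$ be the stabilizing Riccati solution, $K^*$ the LQR gain, and $q(x)=x^\top P^*x$. Let $\mathcal O$ be the set of states from which $u=-K^*x$ never violates a constraint. It is a neighborhood of the origin, and $J^*\ge q$ with equality on $\mathcal O$.

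**Theorem 1 ([2,3]).** *The sublevel sets of $J^*$ are compact and convex, and $J^*$ is continuous on each. The set $X_0$ is a finite union of full-dimensional polytopes $\mathcal R_i$ on which $J^*(x)-x^\top P_ix$ is affine for some symmetric $P_i$.*

The networks of [1] form the class $\mathcal N$ of functions

$$V(x)=q(x)+\sum_{i=1}^M r_i(a_i^\top x-t_i)_+^2,\qquad r_i\ge0,\quad t_i>0,$$

with arbitrary finite $M$. The associated controller solves

$$\min_u\{\ell(x,u)+V(Ax+Bu):\ u\in\mathcal U,\ Ax+Bu\in\bar X\}.\tag{1}$$

Let $J_V(x)\in[0,\infty]$ be its total closed-loop cost from $x$.

### 2.2 Problem formulation

We study the best relative error and the best approximation factor,

$$\zeta^*=\inf_{V\in\mathcal N}\sup\Big|\frac V{J^*}-1\Big|,\qquad D^*=\inf_{V\in\mathcal N}\frac{\sup(V/J^*)}{\inf(V/J^*)},$$

where the inner extrema are over $X_0\setminus\{0\}$. They satisfy $D^*\le(1+\zeta^*)/(1-\zeta^*)$.

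The stability conditions of [1] require a relative error $\zeta$ on $X_0$ with

$$\frac{1-\zeta^2}{\zeta}>2\sup\frac{V(x)}{x^\top Qx},\tag{2}$$

the supremum being over $X_0$ or a sublevel set within it. Since $V\ge x^\top Qx$, this forces $\zeta<\sqrt2-1$. Hence **no network satisfies (2) if $D^*\ge1+\sqrt2$**.

Two parameters describe a problem. The *curvature ratio* is $L=\max_i\lambda_{\max}((P^*)^{-1}P_i)\ge1$. The *extent* $E\ge1$ is the smallest ratio $s_1/s_0$ for which $\{q\le s_0^2\}\subseteq\mathcal O\cap X_0$ and $X_0\subseteq\{q\le s_1^2\}$.

**Lemma 1.** *The functions $\sqrt{J^*}$ and $\sqrt{J^*-q}$ are convex. In coordinates where $q=|x|^2$, the first is $\sqrt L$-Lipschitz on $X_0$.*

**Proof.** Admissible trajectories of finite cost form a convex set, and the square root of the cost is a norm. With $S=R+B^\top P^*B$, completing squares gives

$$\sum_k\ell(x_k,u_k)-q(x_0)=\sum_k(u_k+K^*x_k)^\top S(u_k+K^*x_k),\tag{3}$$

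which is a squared seminorm. Partial minimization proves both convexity claims. For $\psi=\sqrt{J^*}$, at nonzero interior points of $\mathcal R_i$ we have

$$P_i=\nabla\psi\nabla\psi^\top+\psi\nabla^2\psi\succeq\nabla\psi\nabla\psi^\top.$$

Thus $|\nabla\psi|^2\le L$ there, and continuity gives the Lipschitz bound. ∎

In particular, the network $V=q$ without hidden units achieves a factor of at most $L$.

## 3 Approximation in value space

### 3.1 Existence of an error floor

**Theorem 2.** *We have $\zeta^*=0$ if and only if $J^*$ coincides on $X_0$ with some $V\in\mathcal N$.*

**Proof.** Only necessity needs proof. The hyperplanes spanned by the facets of the $\mathcal R_i$ cut $X_0$ into finitely many full-dimensional cells. Choose $\alpha\in(0,1)$ such that $\alpha X_0$ contains an open subset of every cell.

Suppose $V_k\to J^*$ uniformly on $X_0$. Write $V_k-q=\int(\nu^\top x-t)_+^2\,d\mu_k(\nu,t)$ with $|\nu|=1$ and $\mu_k\ge0$. Units outside the compact set

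$$\Theta=\{(\nu,t):\ |\nu|=1,\ 0\le t\le\alpha\max_{x\in X_0}\nu^\top x\}$$

vanish on $\alpha X_0$. The integral of a unit over $X_0$ is continuous and positive on $\Theta$, so $\mu_k(\Theta)$ is bounded. A weak subsequential limit $\mu$ satisfies

$$J^*(x)-q(x)=\int_\Theta(\nu^\top x-t)_+^2\,d\mu\qquad(x\in\alpha X_0).$$

The left side vanishes near the origin, so $t>0$ on the support of $\mu$.

Let $(\nu,t)$ be in the support. Suppose that $\nu^\top x=t$ at a point $x$ interior to both $\alpha X_0$ and some $\mathcal R_i$. For small $\epsilon>0$, the third difference

$$F((1+2\epsilon)x)-3F((1+\epsilon)x)+3F(x)-F((1-\epsilon)x)$$

vanishes for $F=J^*-q$. It is nonnegative for every unit, since a unit has nondecreasing second derivative along rays from the origin. It equals $t^2\epsilon^2$ for the unit $(\nu,t)$, so it is positive for all nearby units. Integration against $\mu$ gives a contradiction.

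Hence every hyperplane in the support that meets the interior of $\alpha X_0$ is one of the finitely many facet hyperplanes. So $J^*$ agrees on $\alpha X_0$ with a finite network using only these hyperplanes. Both functions are quadratic on each cell, and therefore agree on $X_0$. ∎

### 3.2 Network design and upper bounds

Let $\psi$ be continuous and convex on $X_0$, with $\psi(0)=0$. By compactness, it is uniformly approximated from below by finite maxima

$$f=\max_i f_i,\qquad f_i(x)=a_i^\top x-t_i,\quad t_i>0.\tag{4}$$

If $\psi$ is 1-Lipschitz, one can take $|a_i|\le1$. In view of Lemma 1, the task is to replace the square of such a maximum by a sum of squares with small total weight.

**Lemma 2.** *Let $f$ be as in (4) with $|a_i|\le1$, and let $0<\delta\le1$. Consider weights $\mu_i\ge0$ such that*

$$g(x):=\sum_i\mu_i f_i(x)_+^2\ge f(x)^2/64\quad\text{whenever } f(x)\ge4\delta|x|.\tag{5}$$

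*(a) Such weights exist with $\sum_i\mu_i\le C\delta^{-n/2}$.*

*(b) If (5) is required only for $1\le|x|\le E$, they exist with $\sum_i\mu_i\le C(1+\log E)\delta^{-(n-1)/2}$.*

**Proof.** (a) Fix $\eta\in(0,1/2]$. For $z\in\mathbb B_3$, let $i(z)$ be the first index maximizing

$$(a_i^\top z-|a_i|-\eta)/t_i.$$

Suppose $f_j(x)\ge2\eta|x|$. Then $x$ and $a_j$ are nonzero. Consider the cap

$$H=\{p\in\mathbb B_1:\ a_j^\top p\ge(1-\eta)|a_j|\}$$

and a point $z=sx+p$ with $p\in H$ and $1\le s|x|\le2$. We have

$$a_j^\top z-|a_j|-\eta\ge sf_j(x)+st_j-2\eta\ge st_j.$$

The maximizing index $i=i(z)$ therefore satisfies

$$st_i\le a_i^\top z-|a_i|-\eta\le s\,a_i^\top x-\eta.$$

Thus $f_{i(z)}(x)\ge\eta/s\ge\eta|x|/2$.

The cap has volume at least $c\eta^{(n+1)/2}$ and diameter at most $3\sqrt\eta$. Its projection along $x$ thus has $(n-1)$-volume at least $c_0\eta^{n/2}$, where $c_0>0$ depends only on $n$. The points $z$ above form the sum of $H$ and a unit segment parallel to $x$, so they fill a volume of at least $c_0\eta^{n/2}$.

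Give index $i$ the weight $\operatorname{vol}\{z:i(z)=i\}/(c_0\eta^{n/2})$. The total is at most $C\eta^{-n/2}$, and the weighted sum of squares is at least $\eta^2|x|^2/4$ whenever $f(x)\ge2\eta|x|$.

Add these weights over all dyadic $\eta\in[\delta,1/2]$. The total is at most $C\delta^{-n/2}$. If $f(x)\ge4\delta|x|$, then, since $f(x)\le|x|$, one such $\eta$ satisfies $2\eta|x|\le f(x)<4\eta|x|$. This proves (5).

(b) We adapt the packing argument of Dudley [11] and Bronshtein and Ivanov [12]. For each level $s\in\{\delta,2\delta,4\delta,\dots\}$ with $s\le E$, put $\varrho=\min\{2s/\delta,E\}\ge s$.

Select points $x_1,x_2,\dots$ of $\{f=s\}\cap\mathbb B_\varrho$, each with an affine function $f_i$ attaining the maximum there. Continue while this set has a point at which all functions selected so far are below $s/2$, and take that point next. Let $\nu_k$ be the normalized gradient of the $k$th function. For $j<k$,

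$$\nu_j^\top(x_j-x_k)\ge s/2,\qquad \nu_k^\top(x_k-x_j)\ge0.$$

Since $|a+b|^2\ge4a^\top b$, the points $x_k+\varrho\nu_k$ are $\sqrt{2\varrho s}$-separated. They lie on the boundary of the convex body $(\{f\le s\}\cap\mathbb B_\varrho)+\mathbb B_\varrho$. The nearest-point projection from the sphere of radius $2\varrho$ onto that boundary is surjective and 1-Lipschitz. Hence at most $C(\varrho/s)^{(n-1)/2}$ points are selected.

Give each selection weight one. There are at most $1+\log_2E$ levels $s\le\delta E$, each contributing at most $C\delta^{-(n-1)/2}$. The remaining levels contribute a geometric series bounded by $C\delta^{-(n-1)/2}$.

Finally, suppose $1\le|x|\le E$ and $f(x)\ge4\delta|x|$. Choose the level with $s\le f(x)<2s$. Then $|x|\le\varrho$, and the segment $[0,x]$ meets $\{f=s\}$. Some selected function is at least $s/2$ there. Being negative at the origin, it is at least $s/2\ge f(x)/4$ at $x$. ∎

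**Theorem 3.** *Let $\Gamma=\min\{L^{n/(n+4)},\,(1+\log E)L^{(n-1)/(n+3)}\}$. Some $V\in\mathcal N$ satisfies*

$$c\,\Gamma^{-1}J^*\le V\le\tfrac32J^*\quad\text{on }X_0.$$

*In particular, $D^*\le C\Gamma$ and $1-\zeta^*\ge c/\Gamma$.*

**Proof.** Change coordinates and scale the cost so that $q=|x|^2$, $\mathbb B_1\subseteq\mathcal O\cap X_0$ and $X_0\subseteq\mathbb B_E$. By Lemma 1, $\psi=\sqrt{J^*/L}$ is convex and 1-Lipschitz. Choose (4) with $|a_i|\le1$, with $f\le\psi$ on $X_0$, and with $f\ge\psi/2$ on $X_0\setminus\mathbb B_1$.

Take $g$ from either part of Lemma 2, let $\sigma$ be the stated bound on its total weight, and set $V=q+Lg/(2\sigma)$. Since $g\le\sigma\psi^2$, we have $V\le\frac32J^*$. On $\mathbb B_1$ we have $V\ge q=J^*$. Elsewhere in $X_0$, (5) gives

$$J^*\le4Lf^2\le64L\delta^2q+256Lg\le C(L\delta^2+\sigma)V.$$

Take $\delta=L^{-2/(n+4)}$ in case (a) and $\delta=L^{-2/(n+3)}$ in case (b). ∎

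### 3.3 Matching lower bounds

Because $s^2=s_+^2+(-s)_+^2$, every positive multiple of a network, including its quadratic term, has the form

$$V(x)=\sum_i r_i(\nu_i^\top x-t_i)_+^2,\qquad |\nu_i|=1,\quad r_i>0,\quad t_i\ge0.\tag{6}$$

Let $\bar V(s)$ be its mean on the sphere $|x|=s$. One coordinate of a uniform unit vector has density proportional to $(1-\xi^2)^{(n-3)/2}$, which is comparable to $(1-\xi)^{(n-3)/2}$ on $[0,1)$. Integration gives

$$c\,\bar V(s)\le\sum_i r_i(s-t_i)_+^{(n+3)/2}\le C\,\bar V(s),\qquad1\le s\le3.\tag{7}$$

**Theorem 4.** *For every $n\ge2$ and $\Lambda\ge2$, there are two problems with $2n$ inputs, $\mathcal X=\mathbb R^n$, $Q=I$, $R=I$ and $L\le\Lambda$, such that*

*(a) the first has $D^*\ge c\Lambda^{n/(n+4)}$;*

*(b) the second has $E\le3$ and $D^*\ge c\Lambda^{(n-1)/(n+3)}$.*

**Proof.** Put $\lambda=\sqrt{\Lambda-1}$. For a polyhedral neighborhood $\mathcal K$ of the origin, consider

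$$x^+=\lambda(x-v)-w,\qquad u=(v,w)\in\mathcal K\times\mathbb R^n.$$

Its value function satisfies

$$\tfrac12\lambda^2d_{\mathcal K}(x)^2\le J^*(x)\le2|x|^2+\lambda^2d_{\mathcal K}(x)^2.\tag{8}$$

The lower bound follows from $|w_0|^2+|x_1|^2\ge\frac12\lambda^2|x-v_0|^2$. For the upper bound, let $v_0$ be the projection of $x$ onto $\mathcal K$, and choose $w_0$ so that $x_1=0$.

An optimal input sequence from $x$ yields the same $x_1$ from $x\pm e$ if $w_0$ is replaced by $w_0\pm\lambda e$. Hence

$$J^*(x+e)+J^*(x-e)-2J^*(x)\le2\Lambda|e|^2.$$

Since $P^*\succeq I$, this gives $L\le\Lambda$. It remains to choose $\mathcal K$ and $X_0$, and to bound $D$ for any function (6) with $J^*\le V\le DJ^*$ on $X_0$. We begin with the simpler case.

(b) Let $\delta=\lambda^{-4/(n+3)}$. Choose polytopes with $\mathbb B_1\subseteq\mathcal K\subseteq\mathbb B_{1+\delta/2}$ and $\mathbb B_2\subseteq X_0\subseteq\mathbb B_3$. The unconstrained problem consists of identical scalar problems. Thus $P^*$ is a multiple of $I$, the LQR input satisfies $|v|\le|x|$, and the closed loop is a contraction. So $\mathbb B_1\subseteq\mathcal O$ and $E\le3$.

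By convexity, $(1+\delta-t)_+\le(1-t)_++\delta(2-t)_+$. Together with (7) and (8), this yields

$$\lambda^2\delta^2/8\le\bar V(1+\delta)\le C\bar V(1)+C\delta^{(n+3)/2}\bar V(2)\le CD\big(1+\lambda^2\delta^{(n+3)/2}\big).$$

The last bracket equals 2, so $D\ge c\lambda^{2(n-1)/(n+3)}$.

(a) We choose $\mathcal K$ to resemble a cone that gains one constraint at each successive scale. Each constraint forces additional weight into the network, and all this weight is counted at the largest scale.

Let $\delta=\lambda^{-4/(n+4)}/4$. Take a $2\sqrt\delta$-separated set of at least $c\delta^{-(n-2)/2}$ unit vectors $e\in\mathbb R^{n-1}$. Pair each with every $\beta\in\{1,1-\delta,\dots\}\cap[\frac12,1]$. List the pairs as $(\beta_k,e_k)$, $1\le k\le N$, with $\beta_k$ nonincreasing. Then $N\ge c\delta^{-n/2}\ge c\lambda^2\delta^2$. The vectors

$$p_k=(e_k,-\beta_k),\qquad y_k=((\beta_k+\delta)e_k,1),\qquad z_k=(\beta_ke_k,1)$$

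have norm at most 2 and satisfy

$$|y_k-z_k|=p_k^\top y_k=\delta,\qquad p_j^\top z_k\le0\ \ (j\le k),\qquad p_j^\top y_k\le0\ \ (j<k).$$

For the last inequality, either $\beta_j\ge\beta_k+\delta$, or $\beta_j=\beta_k\ge\frac12$ and $e_j^\top e_k\le1-2\delta$.

Set $\tau=\max\{8/\delta,2\lambda\}$ and $s_k=\tau^k$ for integer $k$, and let

$$\mathcal K=\{x:\ p_k^\top x\le4s_{k-1},\ 1\le k\le N\},\qquad X_0=[-3s_N,3s_N]^n.$$

Then $s_{k-1}y_k$ and $s_kz_k$ belong to $\mathcal K$, whereas $d_{\mathcal K}(s_ky_k)\ge\delta s_k/4$. For $V_k(x)=V(s_kx)/s_k^2$, (8) gives

$$V_{k-1}(y_k)\le8D,\qquad V_k(z_k)\le8D,\qquad V_k(y_k)\ge\lambda^2\delta^2/32.$$

Applying (7) to $V_N$ at radius 3 gives $\sigma:=\sum_{t_i\le2s_N}r_i\le CD\lambda^2$.

Let $\sigma_k$ be the total weight of the units with $2s_{k-2}<t_i\le2s_k$. Each unit is counted at most twice, so some $k$ has $\sigma_k\le2\sigma/N$. For this $k$,

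$$(\nu_i^\top y_k-t_i/s_k)_+\le\begin{cases}(\nu_i^\top y_k-t_i/s_{k-1})_++1/\lambda,&t_i\le2s_{k-2},\\ (\nu_i^\top z_k-t_i/s_k)_++\delta,&2s_{k-2}<t_i\le2s_k,\\ 0,&t_i>2s_k.\end{cases}$$

Squaring and summing with weights $r_i$, we obtain

$$\lambda^2\delta^2/32\le32D+2\sigma/\lambda^2+4\delta^2\sigma/N\le CD.$$

Thus $D\ge c\lambda^{2n/(n+4)}$. ∎

**Remark 1.** Both exponents in Theorem 3 are therefore sharp, for $D^*$ and for $1/(1-\zeta^*)$. For large $\Lambda$, condition (2) fails at every width. Case (a) uses a very large $X_0$, and Theorem 3 shows that this is necessary for its exponent.

### 3.4 Removing the floor with one slack variable

The standard epigraph formulation of a maximum, combined with a quadratic penalty, suggests the modified cost-to-go

$$\tilde V(x)=q(x)+\min_{s\in\mathbb R}\Big\{s^2+r\sum_i(a_i^\top x-t_i-s)_+^2\Big\},\qquad r>0,\quad t_i>0.\tag{9}$$

With this choice, (1) still minimizes a strictly convex quadratic plus squared ReLUs, now in $(u,s)$.

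**Proposition 1.** *Functions of the form (9) approximate $J^*$ on $X_0$ with arbitrarily small relative error.*

**Proof.** Choose (4) with $\psi-\epsilon\le f\le\psi$, where $\psi=\sqrt{J^*-q}$. Taking $s=f_+$ bounds the minimum in (9) above by $f_+^2$. Keeping only the largest term bounds it below by $rf_+^2/(1+r)$. Hence $\tilde V\to J^*$ uniformly as $\epsilon\to0$ and $r\to\infty$. The error vanishes on $\mathcal O\cap X_0$, and $J^*$ is bounded away from zero on the rest of $X_0$. ∎

## 4 Analysis of the one-step controller

### 4.1 Stability analysis

Failure of (2) does not exclude stabilization. Blanchini and Miani [13] obtain Lyapunov functions from sums of high powers of linear forms. In a similar spirit, we let the weights grow rapidly from one level set of $J^*$ to the next.

**Theorem 5.** *There are $V\in\mathcal N$ and a compact set $\Omega$, with $X_0\subseteq\Omega\subseteq\bar X$, on which controller (1) is well defined. The controller keeps $\Omega$ invariant and asymptotically stabilizes the origin on $\Omega$.*

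**Proof.** Write $\gamma_j=\gamma_0+j\Delta$ and $\mathcal S_j=\{J^*\le\gamma_j\}$. Choose $\gamma_0>0$ and then $\Delta>0$ so small that $\mathcal S_1\subseteq\mathcal O$ and $x^\top Qx\ge2\Delta$ outside $\mathcal S_0$. Choose $N$ with $X_0\subseteq\mathcal S_N$, and put $\gamma=\gamma_{N+1}$.

Each point of the compact set $\{J^*=\gamma_{j+1}\}$ is strictly separated from $\mathcal S_j$ by a hyperplane. Hence some finite nonnegative sum $g_j$ of units vanishes on $\mathcal S_j$ and is at least 1 on that set. Units are nondecreasing along rays, so $g_j\ge1$ at all points of $\bar X$ with $J^*\ge\gamma_{j+1}$. Define

$$M_j=2\gamma+\max_{\mathcal S_{N+1}}\sum_{i<j}M_ig_i,\qquad V=q+\sum_{j=0}^NM_jg_j.$$

Then $V-q\le M_j-2\gamma$ on $\mathcal S_j$, while $V\ge M_j$ on $\bar X\cap\{J^*\ge\gamma_{j+1}\}$. Thus $\Omega=\{x\in\bar X:V(x)\le M_N-\gamma\}$ contains $\mathcal S_N$ and lies in $\{J^*<\gamma\}$. It is a closed subset of $\mathcal S_{N+1}$, hence compact.

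Let $x\in\Omega$ have optimal input $u^*$ and optimal successor $x^*$. If $J^*(x)<\gamma_1$, then $x^*\in\mathcal S_0$, so $\ell(x,u^*)+V(x^*)=q(x)\le V(x)$. Otherwise $\gamma_{j+1}\le J^*(x)<\gamma_{j+2}$ for some $0\le j<N$. Then $x^*\in\mathcal S_j$, and

$$\ell(x,u^*)+V(x^*)\le J^*(x)+M_j-2\gamma\le V(x).$$

The feasible inputs in (1) with objective at most $V(x)$ have successors in $\Omega$, and so form a nonempty compact set. The minimizer therefore exists, and it is unique by strict convexity. It satisfies $V(x^+)\le V(x)-x^\top Qx$, so $V$ is a Lyapunov function on the invariant set $\Omega$. ∎

### 4.2 Suboptimality analysis

One could abandon value fitting and train the weights directly on closed-loop cost. The next theorem limits this approach as well. Its proof shows that a network must either use too much input somewhere, or react too weakly near some point of a circle.

**Theorem 6.** *For every $\rho\ge1$, there is a problem with two states, four inputs, $\mathcal X=\bar X=\mathbb R^2$ and $X_0=[-4,4]^2$ such that every $V\in\mathcal N$ satisfies $J_V(x)>\rho J^*(x)$ for some $x\in X_0$.*

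**Proof.** Set $h=1/(100\rho)$ and $T=\lceil6\sqrt\rho/h\rceil$. For a small $\delta>0$, depending only on $\rho$, let

$$\Delta=3\sqrt\rho\,\delta,\qquad\kappa=\Delta^4,\qquad\epsilon=h^2\kappa^3/17.$$

We require $\Delta\le1/2$, $3\kappa\le\delta$, and one more smallness condition in (13). Take a polygon with $\mathbb B_{1-\kappa}\subseteq\mathcal K\subseteq\mathbb B_1$ and consider

$$x^+=(1+h)x-hv-w,\qquad(v,w)\in\mathcal K\times\mathbb R^2,\qquad\ell=\epsilon(|x|^2+|v|^2)+|w|^2.$$

*Step 1: The optimal cost.* For $d(x)=(|x|-1)_+$, every admissible step satisfies

$$d(x^+)\ge(1+h)d(x)-|w|.\tag{10}$$

A trajectory of finite cost converges to zero, so $d(x_0)\le\sum_k(1+h)^{-k-1}|w_k|$. Cauchy–Schwarz gives the first of the bounds

$$J^*\ge2h\,d^2\ \text{ on }\mathbb R^2,\qquad J^*\le4h(d+3\kappa)^2\ \text{ on }\mathbb B_4.\tag{11}$$

For the second, write $x=a+b$, where $a$ is the projection of $x$ onto $\mathbb B_{1-2\kappa}$. The inputs $v_k=(1+\kappa)(1-h\kappa)^ka$ and $w_k=2h(1-h)^kb$ are admissible and give $x_k=(1-h\kappa)^ka+(1-h)^kb$. Their cost is at most

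$$17\epsilon/(h\kappa)+4h|b|^2\le h\kappa^2+4h(d(x)+2\kappa)^2\le4h(d(x)+3\kappa)^2.$$

*Step 2: Good performance bounds the weights.* Suppose $J_V\le\rho J^*$ on $X_0$, and let $G=\nabla V/2$. The necessary and sufficient optimality conditions for (1) are that $w=G(x^+)$ and that $v$ is the projection of $hG(x^+)/\epsilon$ onto $\mathcal K$. Solving the dynamics backwards shows that every $y$ is the closed-loop successor of some $x$. By (10), $d(x)\le d(y)+|G(y)|$.

If $|y|\le3$ and $|G(y)|\le1$, then $x\in\mathbb B_4$. Since $|G(y)|^2\le J_V(x)$, (11) gives $|G(y)|\le(d(y)+|G(y)|+3\kappa)/5$. Hence

$$|G(y)|\le(d(y)+3\kappa)/4<1.$$

As $G$ is continuous and $G(0)=0$, this bound holds throughout $\mathbb B_3$. So $V\le2\kappa$ on $\mathbb B_1$ and $V\le6$ on $\mathbb B_3$. Writing $V$ as in (6) and applying (7), we obtain

$$\sum_{t_i\le2}r_i\le C,\qquad\sum_{t_i\le1-\Delta}r_i\le C\kappa\Delta^{-5/2}=C\Delta^{3/2}.\tag{12}$$

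*Step 3: A region of weak feedback.* By averaging over the unit circle, there is a unit vector $\theta$ such that the units with $t_i\le2$ and $|\nu_i-\theta|\le(4T+4)\sqrt\Delta$ have total weight at most $CT\sqrt\Delta$. Let

$$Y=\{y\in\mathbb B_{1+\Delta}:\ |y-\theta|\le(4T+1)\sqrt\Delta\}.$$

If a unit with $t_i>1-\Delta$ is active at $y\in Y$, then $t_i\le2$, $\nu_i^\top y-t_i\le2\Delta$, and $|\nu_i-y|^2\le4\Delta+\Delta^2\le9\Delta$. It is therefore one of the units just counted. The units with $t_i\le1-\Delta$ are controlled by (12). Consequently,

$$|G|\le CT\Delta^{3/2}\le h\delta/2\quad\text{on }Y.\tag{13}$$

The last inequality holds for small enough $\delta$, independently of $V$.

*Step 4: The trajectory escapes.* Start at $x_0=(1+\delta)\theta$. By (11), the closed-loop cost is at most $16\rho h\delta^2$, so $|w_k|\le\delta$ for all $k$. This cost also bounds $J^*(x_k)\ge2h\,d(x_k)^2$, so $d(x_k)\le\Delta$ for all $k$.

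If $|x_k|\ge1$, the vector $e=h(x_k-v_k)$ satisfies $x_k^\top e\ge0$. Hence

$$1+|e|^2\le|x_k+e|^2=|x_{k+1}+w_k|^2\le(1+2\Delta)^2,$$

and $|x_{k+1}-x_k|\le|e|+|w_k|\le4\sqrt\Delta$.

Suppose $k<T$ and $d(x_j)\ge\delta$ for all $j\le k$. Then $x_{k+1}\in Y$, so $|w_k|\le h\delta/2$ by (13). Now (10) gives $d(x_{k+1})\ge d(x_k)+h\delta/2$. By induction, $d(x_T)\ge\delta+Th\delta/2>\Delta$, a contradiction. ∎

## 5 Numerical example

An error floor also occurs without a worst-case construction. Example 1 of [1] has

$$A=\begin{bmatrix}1&0.1\\-0.1&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0.05\\0.5&1\end{bmatrix},$$

with $Q=I$, $R=0.1I$, $\|u\|_\infty\le0.5$, no state constraints, and $X_0=[-3,3]^2$. We show by direct estimates that $\zeta^*>0$.

The singular values of $B$ are $0.75$ and $1.3$, and $A^\top A=1.01I$. The deadbeat input gives $I\preceq P^*\preceq1.18I$. Hence the matrix $S$ in (3) has $S_{12}\ge0.55-0.18\cdot1.69>0$.

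Under the LQR law, $|x^+|^2\le q(x)-|x|^2\le0.18|x|^2$. From $Bu=x^+-Ax$ we get $0.43|x|\le|K^*x|\le1.92|x|$. The condition $Ru+B^\top P^*x^+=0$ gives $|x^+|\le0.134|u|$. Thus each LQR input is at most $0.26$ times the previous one in norm.

Introduce the coordinates $y=-K^*x-(0.5,0.5)^\top$. The state with $y=0$ is interior to $X_0$, and all its LQR inputs after the first have norm below $0.2$. Near this state only the two upper bounds on the first input matter, so (3) gives

$$J^*-q=F(y):=\min\{z^\top Sz:\ z\ge y\}.$$

The function $F$ vanishes exactly when $y\le0$. An exact network must therefore have a unit of positive weight on the line $y_1=0$, and its Hessian must jump along that whole line. But near $y=(0,s)$ with $s>0$, both entries of $Sy$ are positive. The minimizer there is $z=y$, so $F=y^\top Sy$ is smooth. No network is exact, and Theorem 2 gives $\zeta^*>0$. This is compatible with the small errors reported in [1].

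## 6 Conclusions and future work

Width alone does not make the convex PWQ network accurate for CLQR. In fixed dimension $n\ge2$, its hidden layer improves the worst-case approximation factor from order $L$ to order $L^{n/(n+4)}$, and no further. Controller (1) can always be made stabilizing on $X_0$, but it admits no uniform suboptimality bound even with two states. One slack variable removes the approximation floor while preserving the form of the online problem.

Our unbounded lower bounds use several inputs, some of them unconstrained. The worst case for a single saturated input remains open, as does the sharp dependence of the closed-loop loss on $L$.
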